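# Root-n Inference for Conditional Shapley Feature Importance with as Many Features as Observations

Claude

*Autonomous unpublished manuscript*

## Abstract

Conditional Shapley importance is usually estimated by fitting the conditional laws of the features, and existing confidence intervals require the fit to converge. This paper shows that for Gaussian features no such convergence is needed. The prediction function may be any function with a finite fourth moment, and the mean and covariance are unknown and unrestricted. With $n$ observations and $p$ features, the minimax error has exact order
$$n^{-1/2}+(1-n/p)_+ .$$
The parametric rate therefore persists up to $p=n$, where the conditional means cannot be estimated consistently. The estimator evaluates the prediction function at random linear combinations of the observations and extrapolates in their residual correlation. For bounded prediction functions and $n>2p+2$, a simpler version gives an explicit finite-sample interval, valid at the null and under arbitrary collinearity. For a well-conditioned Gaussian copula with unknown margins, a corrected sampler attains error $n^{-1/2}+p\log\log n/n$ for bounded prediction functions, without smoothness assumptions.

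## 1 Introduction

Conditional Shapley importance divides the variance of a prediction among dependent features. It is called the Shapley effect in sensitivity analysis (Owen, 2014) and conditional SAGE in machine learning (Covert et al., 2020). It involves the conditional law of the features given every coalition. In practice these laws are fitted, often within a Gaussian or Gaussian-copula class (Aas et al., 2021).

Available inference rests on the accuracy of such fits. Williamson and Feng (2020) and Gnasso (2026) obtain Wald intervals in fixed dimension by assuming that the nuisance converges faster than $n^{-1/4}$. The latter paper, which is our starting point, treats a known prediction function and an unknown feature law.

The rate condition is restrictive even when the Gaussian class is correct. Take $X\sim\mathcal N(0,I_p)$ and $f(x)=x_1$. Least squares on $N$ observations has excess risk $s/(N-s-1)$ for a coalition of size $s$ that omits the first feature. The one-step estimate of that feature's importance is then biased by at least $(p-1)/(2N)$. Root-$n$ inference by this route ends at $p\asymp\sqrt n$, and consistency ends at $p\asymp n$. We ask whether these limits belong to the method or to the problem.

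The closest high-dimensional result is that of Broto et al. (2020). They obtain nearly parametric rates when $p/n$ has a limit in $(0,1)$, for a linear model and a well-conditioned block-diagonal covariance with bounded blocks. The theory of general smooth Gaussian functionals gives root-$n$ rates for $p\le n^\alpha$ with $\alpha<1$, and some smooth functionals admit no consistent estimator when $p\asymp n$ (Koltchinskii and Zhilova, 2021). Whitehouse et al. (2026) treat the marginal value function. Karakulev and Singh (2027) obtain minimax rates in the complementary setting of a known feature law and an unknown prediction rule.

We make three contributions. First, we determine the minimax rate in the Gaussian model for all $n$ and $p$, up to universal constants (Theorems 1 and 2). No smoothness, sparsity or eigenvalue condition is imposed. Second, we give an explicit finite-sample interval that needs only $O(n)$ model evaluations (Theorem 3). Third, for the Gaussian copula with unknown margins, we construct a sampler whose nuisance rate can be proved. It yields valid Wald intervals when $p\log\log n=o(\sqrt n)$ (Theorem 4).

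Several ingredients have precedents. Evaluating a model at pairs that share some coordinates is the pick-freeze device of Sobol' (1993). Conditioning on Gaussian sufficient statistics is used by Huang and Janson (2020) for knockoffs when $n>2p$, and by Zhang and Janson (2020) for lower confidence bounds on leave-one-out importance. Extrapolation in a noise parameter goes back to Cook and Stefanski (1994), and our contour argument is modeled on population recovery (Moitra and Saks, 2013; Polyanskiy et al., 2017). The lower bound uses linear secret sharing (Blakley, 1979) and is related to impossibility results for linear explained variance (Kong and Valiant, 2018; Verzelen and Gassiat, 2018). The main new step is to show that exponentially large extrapolation weights do not inflate the sampling error.

Section 2 fixes notation and recalls the tools. Section 3 constructs the estimators. Section 4 states the theorems with proof sketches, and Section 5 discusses limitations. Complete proofs are in the supplementary material.

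## 2 Background

### 2.1 The conditional SAGE parameter

Let $X\in\mathbb R^p$, $p\ge2$, and let $f$ be a fixed measurable function that can be evaluated anywhere. For $S\subseteq[p]$ put
$$v_S(x)=\mathbb E[f(X)\mid X_S=x_S],\qquad \theta_S=\mathbb E[v_S(X)^2].$$
The importance of feature $j$ is
$$\Psi_j=\sum_{S\subseteq[p]\setminus\{j\}}w_S\,(\theta_{S\cup\{j\}}-\theta_S),\qquad w_S=\frac{|S|!\,(p-|S|-1)!}{p!}.\tag{1}$$
Each coalition size carries total weight $1/p$. Also $\Psi_j=\mathbb E\,\Psi_j^{\rm loc}(X)$, where
$$\Psi_j^{\rm loc}=\sum_Sw_S\{(f-v_S)^2-(f-v_{S\cup\{j\}})^2\}.$$

We observe an $n\times p$ matrix $\mathbf X$ whose rows are independent copies of $X$. Write $\|f\|_4=(\mathbb Ef(X)^4)^{1/4}$. Tensors carry the Euclidean norm. Constants $c,C>0$ are universal unless stated otherwise.

### 2.2 Gaussian tools

We use four known facts.

**(G1)** Let $\xi$ be a standard Gaussian vector, with Hermite tensors defined by $e^{t\cdot\xi-|t|^2/2}=\sum_D\langle t^{\otimes D},H_D(\xi)\rangle/D!$. A square-integrable $g(\xi)$ is an orthogonal sum of components $g_D=\langle A_D,H_D(\xi)\rangle$ of degree $D$. For every tensor $A$,
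$$\|\langle A,H_D(\xi)\rangle\|_2\le\sqrt{D!}\,\|A\|.$$
Let $\xi,\xi'$ be jointly Gaussian standard vectors whose cross-covariance has operator norm $\gamma$. Components of $g(\xi)$ and $g'(\xi')$ of different degrees are orthogonal, and those of degree $D$ have absolute correlation at most $\gamma^D$. If the cross-covariance is $\rho I$, Mehler's formula gives $\mathbb Eg(\xi)g'(\xi')=\sum_D\rho^D\langle g_D,g'_D\rangle$ (Janson, 1997).

**(G2)** If orthogonal projections $\Pi_i$ and weights $b_i\ge0$ satisfy $\sum_ib_i\Pi_i\preceq I$, then for bounded $g_i$,
$$\log\mathbb E\,e^{\sum_i b_ig_i(\Pi_i\xi)}\le\sum_ib_i\log\mathbb E\,e^{g_i(\Pi_i\xi)}.$$
This is the Gaussian Brascamp–Lieb inequality (Barthe et al., 2011, §3.1).

**(G3)** The squared length of the projection of a uniform unit vector in $\mathbb R^d$ onto an $m$-dimensional subspace is at most $\beta m/d$ with probability at most $e^{m(1-\beta+\log\beta)/2}$, for $0<\beta<1$ (Dasgupta and Gupta, 2003).

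**(G4)** The empirical law of $N\ge3$ independent standard normal variables has expected squared 2-Wasserstein distance at most $C\log\log N/N$ from $\mathcal N(0,1)$ (Bobkov and Ledoux, 2019).

## 3 Methods

### 3.1 Exact conditional pairs

Suppose $X\sim\mathcal N(\mu,\Sigma)$. Fix a coalition $S$ of size $s$, and assume $m:=n-1-s\ge2$. Let $U\subset\mathbb R^n$ be spanned by $\mathbf 1$ and the columns of $\mathbf X_S$, so that $\dim U^\perp=m$ almost surely.

Draw $a$ uniformly from the sphere $\{a:|a|=1,\ \mathbf 1^\top a=1\}$. Let $u$ be its projection onto $U$, and put $h=1-|u|^2$. Independently draw a uniform orthonormal pair $(e_0,e_1)$ in $U^\perp$. We write $\mathbb E^*$ for expectation over these auxiliary variables with the data fixed. For $y\ge1/h$ define
$$a_\pm(y)=u+\sqrt{h-1/y}\;e_0\pm y^{-1/2}e_1.\tag{2}$$

These are unit vectors whose entries sum to one, and their inner product is $1-2/y$. The two synthetic observations $\mathbf X^\top a_\pm(y)$ share the coordinates $\mathbf X_S^\top a$, which have the law of $X_S$. Given $\mathbf X_S$ and the auxiliary variables, the other coordinates of each observation have exactly the true conditional law. Their residuals have correlation $1-2/y$.

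At $y=2$ the two observations are thus conditionally independent. This suggests
$$\tilde\theta_S=\mathbb E^*\big[1\{h\ge1/2\}\,f(\mathbf X^\top a_+(2))\,f(\mathbf X^\top a_-(2))\big].\tag{3}$$
To estimate $\Psi_j$, draw $S$ with probability $w_S$. Evaluate the integrand of (3) once for $S\cup\{j\}$ and once for $S$, and subtract. Let $\tilde\Psi_j$ be the average of $L$ such draws, independent given the data.

### 3.2 The extrapolated estimator

Since $h$ concentrates near $m/n$, the value $y=2$ is out of reach when $s>n/2$. We then use larger values of $y$ and extrapolate. Put $\eta=m/(4n)$ and
$$T(y)=\mathbb E^*\big[1\{h\ge\eta\}\,f(\mathbf X^\top a_+(y))\,f(\mathbf X^\top a_-(y))\big],\qquad y\ge1/\eta .$$
For an integer $K\ge1$ define
$$\hat\theta_S=\sum_{k=0}^Kc_kT(y_k),\qquad y_k=\frac{1+k/K}{\eta},\qquad c_k=\frac2{y_k}\prod_{l\ne k}\frac{y_l-2}{y_l-y_k}.\tag{4}$$
Let $c_0$ be the universal constant in Theorem 1. The estimator $\hat\Psi_j$ substitutes (4) into (1) with $K=\lfloor c_0m\rfloor$, and sets $\hat\theta_S=0$ when $c_0m<1$.

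### 3.3 Unknown margins

For a Gaussian copula with unknown margins, take three disjoint blocks $\mathcal A,\mathcal B,\mathcal C$ of $N=\lfloor n/3\rfloor$ observations, and assume $p\le N/4$. The randomized normal score of a value of rank $r$ among $N'$ values is $\Phi^{-1}((r-V)/N')$, where $V$ is an independent uniform variable on $(0,1)$.

Let $\hat g_k(y)$ be the $\lceil N\Phi(y)\rceil$-th order statistic of feature $k$ in $\mathcal A$. Let $\hat{\mathbf Z}$ contain the columnwise scores within $\mathcal B$, and put $\hat R=\hat{\mathbf Z}^\top\hat{\mathbf Z}/N$. For an observation $x$ in $\mathcal C$, let $\hat z$ contain its scores within $\mathcal A\cup\{x\}$.

For a positive definite matrix $M$ with Schur complement $M_{-S\mid S}$, define
$$\mathcal K(M,z)=\mathcal N\big(M_{-S,S}M_{SS}^{-1}z_S,\ \zeta_sM_{-S\mid S}\big),\qquad \zeta_s=\frac{N(N-2s)}{(N-s)^2}.$$
The sampler draws $Y\sim\mathcal K(\hat R,\hat z)$ and returns $(x_S,\hat g_{-S}(Y))$. The factor $\zeta_s$ compensates for the noise in the fitted conditional mean.

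The remaining steps are those of Gnasso (2026). For each $x$ in $\mathcal C$, draw a fresh $S$ with probability $w_S$. Form $(f(x)-f(X'))(f(x)-f(X''))$ from two independent draws $X',X''$ of the sampler for $S$, and subtract the corresponding product for $S\cup\{j\}$. Let $\check\Psi_j$ and $\check\sigma_j$ be the sample mean and standard deviation of these $N$ differences.

## 4 Theory

Each result uses some of the following conditions.

**Assumption 1 (Gaussian features).** $X\sim\mathcal N(\mu,\Sigma)$ with unknown $\mu$ and unknown $\Sigma\succ0$, and $\|f\|_4<\infty$.

**Assumption 2 (Bounded $f$).** $|f|\le M_f$ for a known $M_f$.

**Assumption 3 (Gaussian copula).** $X$ has unknown continuous margins and a Gaussian copula whose unknown correlation matrix $R$ has spectrum in $[\lambda,1/\lambda]$, for some $0<\lambda<1$.

Assumption 1 also covers a Gaussian copula with known continuous margins, because the marginal transformations can be absorbed into $f$.

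### 4.1 The minimax rate

Write $r_{n,p}=n^{-1/2}+(1-n/p)_+$.

**Theorem 1 (Upper bound).** *There are universal constants $c_0,C>0$ such that, under Assumption 1:*

*(a) For every $S$ and every integer $1\le K\le c_0m$, where $m=n-1-|S|$,*
$$\|\hat\theta_S-\theta_S\|_2\le C\|f\|_4^2\,\big(m^{-1/2}+e^{-Km/(16n)}\big).$$

*(b) For all $n\ge1$, $p\ge2$ and $j\in[p]$,*
$$\|\hat\Psi_j-\Psi_j\|_2\le C\|f\|_4^2\;r_{n,p}.$$

*(c) If $p\le(1-\delta)n$, a Monte Carlo version has root mean squared error at most $C_\delta\|f\|_4^2\,n^{-1/2}$. It uses $n^{O(1/\delta)}$ model evaluations and arithmetic operations.*

*Sketch.* Given $\mathbf X_S$, expand $T(y)$ in Hermite polynomials of the regression residuals. Each component extends holomorphically to $\operatorname{Re}y>1$. At low degrees, (4) reproduces the value of this extension at $y=2$. That value is essentially the target at degree zero, and it is small at the other degrees. The high degrees are exponentially small, because independent pairs (2) are nearly orthogonal, and this absorbs the weights $c_k$. See Section S1.

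**Theorem 2 (Lower bound).** *Let $f(x)=1\{x_1>0\}$. For all $n\ge1$, $p\ge2$ and every estimator $\bar\Psi$, there is a positive definite correlation matrix $\Sigma$ such that, under $\mathcal N(0,\Sigma)$,*
$$\mathbb P\big(|\bar\Psi-\Psi_1|\ge c\,r_{n,p}\big)\ge1/3 .$$

*Sketch.* We hide $X_1$ in the other features. Any $n+2$ of them nearly determine it, yet $n$ observations cannot detect the dependence. See Section S2.

**Remark 1 (Thresholds).** Uniformly consistent estimation is possible exactly when $p\le(1+o(1))n$. Root-$n$ estimation is possible exactly when $p\le n+O(\sqrt n)$. Under Assumption 2, Chebyshev's inequality makes $\hat\Psi_j\pm CM_f^2r_{n,p}/\sqrt\alpha$ a uniformly valid $1-\alpha$ interval. By Theorem 2, its length has the optimal order for each fixed $\alpha<1/3$.

**Remark 2 (Single coalitions).** Part (a) does not involve $p$. It gives the root-$n$ rate for $\theta_S$ whenever $|S|\le(1-\delta)n$, however many features are integrated out.

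### 4.2 Finite-sample coverage

**Theorem 3 (Explicit interval).** *Under Assumptions 1 and 2, let $n>2p+2$ and $L\ge1$. With probability at least $1-\alpha$,*
$$|\tilde\Psi_j-\Psi_j|\le M_f^2\left\{\sqrt{\Big(\frac{18}n+\frac8L\Big)\log\frac2\alpha}+\exp\Big(-\frac{(n-2p-2)^2}{16n}\Big)\right\}.$$

*Sketch.* The mean projection onto the span of $a_\pm(2)$ is at most $2I/n$. By (G2), the average (3) concentrates like a mean of $n/2$ independent terms. See Section S3.

**Remark 3 (Null features and simultaneous inference).** No variance is assumed positive, so the interval is valid when $\Psi_j=0$. Replacing $\alpha$ by $\alpha/p$ gives simultaneous coverage.

### 4.3 Inference with unknown margins

**Theorem 4 (Gaussian copula).** *Under Assumptions 2 and 3, with $p\le N/4$,*
$$\mathbb E|\check\Psi_j-\Psi_j|\le C_\lambda M_f^2\Big(\frac1{\sqrt n}+\frac{p\log\log n}{n}\Big).$$
*Consider any sequence of such problems with fixed $\lambda$ and $M_f$, with $p\log\log n=o(\sqrt n)$, and with $\operatorname{Var}\Psi_j^{\rm loc}(X)$ bounded away from zero. Then the coverage of $\check\Psi_j\pm z_{1-\alpha/2}\check\sigma_j/\sqrt N$ tends to $1-\alpha$.*

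*Sketch.* The bias is controlled by the squared error of the fitted conditional means. For a fixed $f$ this error is $O(p\log\log n/n)$, although the copula has order $p^2$ parameters. The empirical margins are handled by splitting off independent Gaussian noise, which makes the columns conditionally independent. See Section S4.

## 5 Discussion and Limitations

*Scope.* The exactness of (2) relies on Gaussianity, and none of the results covers a misspecified copula. The proof of Theorem 2 uses ill-conditioned matrices, so eigenvalue bounds could improve the rate when $p>n$. We do not claim that the rate in Theorem 4 is optimal.

*Computational cost.* The constants in Theorem 1 are very large, and its estimator is not shown to run in polynomial time when $p/n\to1$. The estimators in Theorems 3 and 4 need $O(n)$ model evaluations per feature, taking $L=n$. We report no numerical experiments.

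*Near-collinearity.* Gnasso (2026, §S5) reports that the sampling error fails to contract in a Gaussian design with correlation $0.9$, and attributes this to a loss of regularity. The bounds in Theorems 1 and 3 do not depend on the conditioning of $\Sigma$. Within the Gaussian model, collinearity is therefore no obstacle to root-$n$ inference.

# Supplementary Materials

## S1 Proof of Theorem 1

Normalize $\|f\|_4=1$. Fix $S$, and put $q=p-s$ and $\chi=1\{h\ge\eta\}$. Primes on auxiliary variables denote independent copies given the data. Set
$$C_1=81\cdot4\cdot36,\qquad c_0=\frac1{500C_1},\qquad D_0=\Big\lfloor \frac m{64C_1}\Big\rfloor .$$
The condition $1\le K\le c_0m$ implies $D_0\ge1$.

*Step 1: the auxiliary variables.* Write $a=\mathbf 1/n+\sqrt{1-1/n}\,a_0$, with $a_0$ uniform on the unit sphere of $\mathbf 1^\perp$. Then
$$\mathbb E^*aa^\top=I/n,\qquad \mathbb E^*uu^\top\preceq I/n.\tag{S1}$$
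A coordinate of a uniform unit vector in $\mathbb R^m$ has $2k$-th moment at most $(2k-1)!!/m^k$. Hence, for $|v|\le1$ and integers $d\ge1$,
$$(\mathbb E^*|e_i\cdot v|^d)^{1/d}\le\sqrt{d/m},\qquad(\mathbb E^*|u\cdot v|^d)^{1/d}\le2\sqrt{d/n}.\tag{S2}$$
Applying (G3) to $a_0$ gives
$$\mathbb P^*(h<\beta m/n)\le e^{m(1-\beta+\log\beta)/2}.\tag{S3}$$
In particular $\mathbb P^*(\chi=0)\le e^{-m/4}$.

Finally, let $O$ be uniform among the orthogonal matrices fixing $\mathbf 1$. Each row of $O$ has the law of $a$, and $O\mathbf X$ has the law of $\mathbf X$. Thus, for a fixed function $g$,
$$\mathbb E^*g(\mathbf X^\top a)=\mathbb E\Big[\frac1n\sum_ig\big((O\mathbf X)_i\big)\,\Big|\,\mathbf X\Big]\tag{S4}$$
is a conditional expectation of a mean of $n$ independent copies of $g(X)$.

*Step 2: the extrapolation formula.* The nodes have spacing $1/(K\eta)$ and lie in $[4,2/\eta]$. Therefore
$$\sum_k|c_k|\le\sum_k\frac{(2K)^K}{k!\,(K-k)!}\le(4e)^K.\tag{S5}$$

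For $\vartheta\in[0,\pi/2]$ let $\Omega_\vartheta=\{3/2+te^{\mathrm i\psi}:t\ge0,\ |\psi|\le\vartheta\}$. Let $G$ be holomorphic on $\operatorname{Re}y>1$ with values in a complex Hilbert space, and bounded on $\Omega_\vartheta$. We claim that, for $\vartheta\ge\pi/3$,
$$\Big\|\sum_kc_kG(y_k)-G(2)\Big\|\le C\,e^{-K\eta/4}(\sin\vartheta)^{-K-1}\sup_{\Omega_\vartheta}\|G\|.\tag{S6}$$

Put $Q(y)=\prod_{k=0}^K(y_k-y)$, and integrate
$$\frac{2\,Q(2)\,G(y)}{y\,(y-2)\,Q(y)}$$
around $\Omega_\vartheta$. The residues are $G(2)$ at $2$ and $-c_kG(y_k)$ at $y_k$, and large arcs contribute nothing in the limit. On the boundary rays, $|y_k-y|\ge(y_k-3/2)\sin\vartheta$. Moreover,
$$\frac{y_k-2}{y_k-3/2}=1-\frac1{2y_k-3}\le e^{-\eta/4}.$$
The integral of $|y(y-2)|^{-1}$ along the rays is bounded uniformly in $\vartheta\ge\pi/3$. This proves (S6).

*Step 3: continuation of the Hermite coefficients.* Let $F:\mathbb R^q\to\mathbb R$ have $\Lambda:=(\mathbb EF(\xi)^4)^{1/2}<\infty$, and put $g(z,w)=F(z+w)F(z-w)$. For real $y>1$, take independent $Z\sim\mathcal N(0,(1-1/y)I)$ and $W\sim\mathcal N(0,I/y)$. Then $\|g(Z,W)\|_2\le\Lambda$. Define
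$$J_{il}(y)=\nabla_z^i\nabla_w^l\,\mathbb Eg(z+Z,w+W)\big|_{z=w=0}.$$
We claim that $J_{il}$ extends holomorphically to $\operatorname{Re}y>1$, and that for $\operatorname{Re}y\ge3/2$,
$$|y|^{-l/2}\|J_{il}(y)\|\le\sqrt{i!\,l!}\;6^{i/2}\Big(\frac{6|y|}{\operatorname{Re}y}\Big)^{l/2}\Lambda.\tag{S7}$$

Take $\kappa,\beta>0$ with $\sigma^2:=1-\kappa-\beta>0$. For real $y$ with $\beta<1/y<1-\kappa$ we may write
$$Z\pm W=\sqrt\kappa\,\xi_0\pm\sqrt\beta\,\xi_1+\sigma Y_\pm .$$
Here $\xi_0$, $\xi_1$ and the pair $(Y_+,Y_-)$ are independent, all four vectors are standard Gaussian, and $Y_\pm$ have cross-covariance $\rho I$ with
$$\rho=(1-2/y-\kappa+\beta)/\sigma^2 .$$
Absorbing the shifts $z,w$ into $\xi_0,\xi_1$ and differentiating their densities gives
$$J_{il}(y)=\kappa^{-i/2}\beta^{-l/2}\,\mathbb E\big[\Gamma_\rho\,H_i(\xi_0)\otimes H_l(\xi_1)\big],\qquad \Gamma_\rho=\mathbb E[g(Z,W)\mid\xi_0,\xi_1].$$

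By Mehler's formula, $\Gamma_\rho=\sum_d\rho^d\langle F_d^+,F_d^-\rangle$, where $F^\pm=F(\sqrt\kappa\xi_0\pm\sqrt\beta\xi_1+\sigma\,\cdot\,)$. For complex $|\rho|\le1$ this series converges and is at most $\|F^+\|_2\|F^-\|_2$ in modulus. Thus $\mathbb E|\Gamma_\rho|^2\le\Lambda^2$. This defines a holomorphic extension of $J_{il}$ to $|\rho|<1$, and Bessel's inequality gives
$$\|J_{il}(y)\|\le\sqrt{i!\,l!}\;\kappa^{-i/2}\beta^{-l/2}\Lambda .$$

The condition $|\rho|<1$ says that $1/y$ lies in the disc with diameter $(\beta,1-\kappa)$. As $\kappa,\beta\downarrow0$ these discs increase to the disc with diameter $(0,1)$, which corresponds to $\operatorname{Re}y>1$. The extensions agree by the identity theorem.

Membership in the disc is equivalent to
$$1-(1-\kappa+\beta)\operatorname{Re}y+\beta(1-\kappa)|y|^2<0 .$$
For $\operatorname{Re}y\ge3/2$ this holds with $\kappa=1/6$ and $\beta=\operatorname{Re}y/(6|y|^2)$, which proves (S7).

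*Step 4: components of low degree.* Condition on $\mathbf X_S$. Gaussian regression gives
$$\mathbf X_{-S}=\mathbf 1b^\top+\mathbf X_SB+\mathbf E\,\Sigma_{-S\mid S}^{1/2},$$
where $\mathbf E$ is an $n\times q$ standard Gaussian matrix independent of $\mathbf X_S$ and of the auxiliary variables. In Steps 4 and 5, norms of random variables are taken in $L^2(\mathbf E)$. If $q=0$, all components of positive degree vanish.

We have $f(\mathbf X^\top a_\pm)=F_u(\mathbf E^\top a_\pm)$, where
$$F_u(z)=f\big(\mathbf X_S^\top u,\ b+B^\top\mathbf X_S^\top u+\Sigma_{-S\mid S}^{1/2}z\big).$$
Apply Step 3 to $F_u$, writing $g_u$, $\Lambda(u)$ and $J_{il}(u,y)$. Put $\bar\Lambda^2=\mathbb E^*\Lambda(u)^2$. Since $\mathbf X_S^\top u=\mathbf X_S^\top a$ has the law of $X_S$, we have $\mathbb E\bar\Lambda^2=1$.

Let $\bar a=u+\sqrt{h-1/y}\,e_0$. It is orthogonal to $e_1$, and $|\bar a|^2=1-1/y$. The product in $T(y)$ equals $g_u(\mathbf E^\top\bar a,\,y^{-1/2}\mathbf E^\top e_1)$. Its component of degree $D$ is
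$$\sum_{i+l=D}\frac{y^{-l/2}}{i!\,l!}\big\langle \bar a^{\otimes i}\otimes e_1^{\otimes l}\otimes J_{il}(u,y),\,H_D(\mathbf E)\big\rangle ,$$
where the $D$ row indices are paired in order with the $D$ column indices.

Expand $\bar a^{\otimes i}$, using the symmetry of $H_D$ and of $J_{il}$ in its first $i$ indices. Since $(e_0,e_1)$ is independent of $u$, the degree-$D$ component of $T(y)$ is
$$T_D(y)=\sum_{t+i+l=D}\frac{\langle A_{il}\otimes Y_{til}(y),\,H_D(\mathbf E)\rangle}{t!\,i!\,l!},\tag{S8}$$
with the row indices ordered as $u,e_0,e_1$, and
$$A_{il}=\mathbb E^*[e_0^{\otimes i}\otimes e_1^{\otimes l}],\qquad Y_{til}(y)=\mathbb E^*\big[\chi\,(h-1/y)^{i/2}y^{-l/2}\,u^{\otimes t}\otimes J_{t+i,l}(u,y)\big].$$
By sign symmetry, $A_{il}=0$ unless $i$ and $l$ are both even. No square roots remain, so (S8) defines a holomorphic extension of $T_D$ to $\operatorname{Re}y>1$. On this half-plane $|h-1/y|\le1$.

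Hölder's inequality and (S2) give
$$\|A_{il}\|^2=\mathbb E^*[(e_0\cdot e_0')^i(e_1\cdot e_1')^l]\le(D/m)^{(i+l)/2}.$$
For any tensor-valued $Y(u)$, the inequality $2|\langle Y,Y'\rangle|\le\|Y\|^2+\|Y'\|^2$ and (S2) give
$$\|\mathbb E^*[u^{\otimes t}\otimes Y(u)]\|^2=\mathbb E^*[(u\cdot u')^t\langle Y(u),Y(u')\rangle]\le(4D/m)^{t/2}\,\mathbb E^*\|Y\|^2 .$$
Insert these bounds and (S7) into (S8). Use (G1), the inequality $(t+i)!\,l!\le D!$, and $\sum D!/(t!\,i!\,l!)=3^D$. On $\Omega_\vartheta$ we have $|y|/\operatorname{Re}y\le1/\cos\vartheta$. We obtain, for $D\ge1$ and $\vartheta<\pi/2$,
$$\sup_{\Omega_\vartheta}\|T_D\|\le\Big(\frac{C_1D}{m\cos^2\vartheta}\Big)^{D/4}\bar\Lambda.\tag{S9}$$

For $1\le D\le D_0$ choose $\cos^2\vartheta=16C_1D/m\le1/4$. The right side of (S9) is then $2^{-D}\bar\Lambda$, while
$$(\sin\vartheta)^{-K-1}\le e^{32C_1KD/m}\le(3/2)^D .$$
For $D=0$ choose $\vartheta=\pi/2$, where (S7) gives $|T_0|\le\bar\Lambda$. Summing (S6) over $D$ yields
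$$\sum_{D=0}^{D_0}\Big\|\sum_kc_kT_D(y_k)-T_D(2)\Big\|\le Ce^{-K\eta/4}\bar\Lambda.\tag{S10}$$

It remains to bound $T_D(2)$ for $D\ge1$. At $D=1$ only the term $t=1$ survives. By (S1) and Bessel's inequality, $\|\mathbb E^*[u\otimes Y]\|^2\le\mathbb E^*\|Y\|^2/n$, so $\|T_1(2)\|\le\sqrt{6/n}\,\bar\Lambda$. For $2\le D\le D_0$, (S9) with $\vartheta=0$ gives
$$\|T_D(2)\|\le(C_1D/m)^{1/2}\,64^{-(D-2)/4}\,\bar\Lambda .$$
Hence
$$\sum_{D=1}^{D_0}\|T_D(2)\|\le Cm^{-1/2}\bar\Lambda.\tag{S11}$$

*Step 5: components of high degree.* Fix a node $y=y_k$. On $\{\chi=1\}$ let $V$ be the $n\times2$ matrix with orthonormal columns $\bar a/|\bar a|$ and $e_1$. By (G1), the part of $T(y)$ of degree above $D_0$ satisfies
$$\|T_{>D_0}(y)\|^2\le\mathbb E^*\big[\chi\chi'\,\|V^\top V'\|_{\rm op}^{D_0}\,\Lambda(u)\Lambda(u')\big].$$
Since $|\bar a|\ge1/2$,
$$\|V^\top V'\|_{\rm op}\le\sum_{v}\big(2|u\cdot v|+2|e_0\cdot v|+|e_1\cdot v|\big),$$
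where $v$ ranges over the two columns of $V'$. For fixed $V'$, (S2) bounds the $L^{D_0}$ norm of this sum by $14\sqrt{D_0/m}\le1/4$. Using $2\Lambda(u)\Lambda(u')\le\Lambda(u)^2+\Lambda(u')^2$ and symmetry, we get $\|T_{>D_0}(y)\|\le2^{-D_0}\bar\Lambda$. By (S5) and the choice of $c_0$,
$$\Big\|\sum_kc_kT_{>D_0}(y_k)\Big\|\le(4e)^K2^{-D_0}\bar\Lambda\le Ce^{-cm}\bar\Lambda.\tag{S12}$$

*Step 6: combination.* Add (S10)–(S12), square, and average over $\mathbf X_S$. This gives
$$\|\hat\theta_S-T_0(2)\|_2\le C(m^{-1/2}+e^{-K\eta/4}).$$
At $y=2$ the vectors $Z+W$ and $Z-W$ are independent, so $T_0(2)=\mathbb E^*[\chi\,v_S(\mathbf X^\top a)^2]$. Removing $\chi$ changes this by at most $e^{-m/8}$ in $L^2$, by Cauchy–Schwarz and (S3). By (S4), $\mathbb E^*v_S(\mathbf X^\top a)^2$ has mean $\theta_S$ and variance at most $1/n$. This proves (a).

*Step 7: aggregation over coalitions.* With the choices in Section 3.2, the error for a coalition is at most $C(m^{-1/2}+e^{-cm^2/n})$ when $m\ge1$, and at most $1$ when $m\le0$. The coalitions of each size have total absolute weight at most $2/p$ in (1).

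The case $n\le3$ is trivial. If $n\ge4$ and $p\le n/2$, then every $m\ge n/4$, and (b) follows. If $p>n/2$, the total error is at most
$$\frac2p\Big\{(p-n+2)_++C\sum_{m=1}^{n}\big(m^{-1/2}+e^{-cm^2/n}\big)\Big\}\le\frac2p\big\{(p-n)_++C\sqrt n\big\}\le Cr_{n,p}.$$

For (c), we may assume that $n$ is large in terms of $\delta$. Then $m\ge\delta n/2$, and $K=\lceil16\delta^{-1}\log n\rceil$ is admissible in (a) and gives error $Cn^{-1/2}$. One draw of $S$ and of the auxiliary variables gives a conditionally unbiased estimate of the resulting Shapley sum. By (S5) its $L^2$ norm is at most $2(4e)^K$. Averaging $\lceil n(4e)^{2K}\rceil=n^{O(1/\delta)}$ draws adds error at most $2n^{-1/2}$. ∎

## S2 Proof of Theorem 2

For this $f$, we have $\Psi_1=\sum_{S\not\ni1}w_S\,\mathbb E\operatorname{Var}(f\mid X_S)$, and each conditional variance is at most $1/4$.

*Step 1: the parametric term.* Let $X_1,X_2$ have correlation $\rho$, with all other correlations zero. The Gaussian orthant formula gives
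$$\Psi_1=\frac14-\frac{\arcsin(\rho^2)}{4\pi}.$$
Compare $\rho=1/2$ with $\rho=1/2+c'/\sqrt n$. The targets differ by order $n^{-1/2}$. For small $c'$, Pinsker's inequality bounds the total variation distance between the samples by $1/3$. Under one of the two laws, any estimator therefore errs by at least $c/\sqrt n$ with probability at least $1/3$.

*Step 2: hidden dependence.* Suppose $p>n+2$. Draw parameters $A_2,\dots,A_p$ independently and uniformly from the unit sphere of $\mathbb R^{n+1}$. Let $G\in\mathbb R^{n+1}$ and $Y_0,Y_1,\xi_2,\dots,\xi_p\in\mathbb R$ be independent and standard Gaussian. Under hypothesis $b\in\{0,1\}$ set
$$X_1=Y_1,\qquad X_k=\sqrt{1-\varepsilon^2-\varepsilon^4}\,A_k\cdot G+\varepsilon Y_b+\varepsilon^2\xi_k\quad(k\ge2).$$
Given the $A_k$, this is a Gaussian vector whose covariance is a positive definite correlation matrix.

Under $b=0$, $X_1$ is independent of the other features, so $\Psi_1=1/4$. Under $b=1$, take $S\not\ni1$ with $|S|\ge n+2$. Almost surely the vectors $(A_k,1)$, $k\in S$, span $\mathbb R^{n+2}$. Hence there are numbers $t_k$, independent of $\varepsilon$, with $\sum t_kA_k=0$ and $\sum t_k=1$. Then
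$$\varepsilon^{-1}\sum_{k\in S}t_kX_k=X_1+\varepsilon\sum_{k\in S}t_k\xi_k,$$
so $\mathbb E\operatorname{Var}(f\mid X_S)\to0$ as $\varepsilon\to0$. Thus $\limsup_{\varepsilon\to0}\Psi_1\le(n+2)/(4p)$ almost surely.

*Step 3: indistinguishability.* Average over the $A_k$, and condition on the $n$ copies of $(G,Y_0,Y_1,\xi)$. Let $\mathbf G$ be the $n\times(n+1)$ matrix of copies of $G$. It has rank $n$ almost surely, so the independent vectors $\mathbf GA_k$ have Lebesgue densities on $\mathbb R^n$.

Under either hypothesis, column $k\ge2$ of the data is the image of $\mathbf GA_k$ under an affine map that tends to the identity. Translations and dilations act continuously on $L^1$. By dominated convergence, the two mixture laws of the data converge in total variation to the same limit.

The sum of the two error probabilities of any test therefore tends to one, uniformly over tests. Comparing $\bar\Psi$ with the midpoint of $1/4$ and $(n+2)/(4p)$ shows that, for some $\Sigma$,
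$$\mathbb P\Big(|\bar\Psi-\Psi_1|\ge\frac1{10}\Big(1-\frac{n+2}p\Big)\Big)\ge\frac13 .$$
Since $(1-n/p)_+\le(1-(n+2)/p)_++2/n$, this bound and Step 1 prove the theorem. ∎

## S3 Proof of Theorem 3

Normalize $M_f=1$ and now put $\chi=1\{h\ge1/2\}$. Say that $W$ has proxy $\sigma^2$ if $\log\mathbb Ee^{tW}\le t^2\sigma^2/2$ for all real $t$. Write $v=v_S(\mathbf X^\top a)$, and decompose
$$\tilde\theta_S-\theta_S=\big(\tilde\theta_S-\mathbb E^*[\chi v^2]\big)+\big(\mathbb E^*v^2-\theta_S\big)-\mathbb E^*[(1-\chi)v^2].\tag{S13}$$

*Step 1: the first term.* Condition on $\mathbf X_S$. On $\{\chi=1\}$ the vectors $a_\pm(2)$ are orthonormal. Given $u$, each has the same law as $a$. By (S1), the projection $\Pi$ onto their span satisfies $\mathbb E^*[\chi\Pi]\preceq2I/n$.

The product in (3) is a function of $\Pi\mathbf E$ with values in $[-1,1]$ and mean $v^2$. Apply (G2) with weights $(n/2)\chi\,d\mathbb P^*$. This integral form follows from the finite form by sampling the auxiliary variables, shrinking the weights by a factor $1-\epsilon$, and using the law of large numbers and bounded convergence. Hoeffding's lemma then bounds the conditional log moment generating function of the first term by
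$$\frac n2\cdot\frac12\Big(\frac{2t}n\Big)^2 .$$
This term therefore has conditional proxy $2/n$.

*Step 2: the other terms.* The second term is a function of $\mathbf X_S$. By (S4), Jensen's inequality and Hoeffding's lemma, it has proxy $1/(4n)$. The first two terms together have proxy $9/(4n)$.

Apply (S3) with $\beta=n/(2m)<1$, and use $1-\beta+\log\beta\le-(1-\beta)^2/2$. This gives
$$0\le\mathbb E^*[(1-\chi)v^2]\le e^{-(2m-n)^2/(16m)}\le b:=e^{-(n-2p-2)^2/(16n)}.$$

*Step 3: aggregation.* The positive and negative weights in (1) each have total mass one. By convexity, the first two terms of (S13) contribute a variable with proxy $9/n$ to the Shapley sum. The third contributes at most $b$ in absolute value.

Given the data, the Monte Carlo draws are independent and lie in $[-2,2]$, which adds $4/L$ to the proxy. Chernoff's bound completes the proof. ∎

## S4 Proof of Theorem 4

Normalize $M_f=1$. Constants may now depend on $\lambda$. Put $\omega=\log\log N/N$. Let $\hat v_S$ be the mean of $f$ under the sampler at a test observation $x$. The main task is to prove, uniformly in $S$, that
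$$\mathbb E(\hat v_S-v_S)^2\le Cp\,\omega.\tag{S14}$$
We may assume $p\le N/64$ and $S\ne[p]$, since otherwise (S14) is trivial.

Write $X_k=g_k(Z_k)$, with $g_k$ strictly increasing and $Z\sim\mathcal N(0,R)$. Then $\hat g_k=g_k\circ\tau_k$, where $\tau_k(y)$ is the corresponding latent order statistic in $\mathcal A$. Let $z$ be the latent test observation, $\mathbf Z$ the latent data in $\mathcal B$, and $\tilde R=\mathbf Z^\top\mathbf Z/N$. Let $\phi$ be the standard normal density. The quantile formula for the Wasserstein distance, exchangeability and (G4) give
$$\mathbb E\!\int(\tau_k(y)-y)^2\phi(y)\,dy\le C\omega,\qquad\mathbb E\|\hat{\mathbf Z}-\mathbf Z\|_F^2\le CNp\omega,\qquad\mathbb E|\hat z-z|^2\le Cp\omega.\tag{S15}$$

Let $\mathcal K_0$ be the true law of $Z_{-S}$ given $Z_S=z_S$. Put $F(y)=f(x_S,g_{-S}(y))$ and $F^\tau=F\circ\tau$. Writing $\nu F=\int F\,d\nu$, we have
$$\hat v_S-v_S=\{\mathcal K(\hat R,\hat z)-\mathcal K(\tilde R,z)\}F^\tau+\{\mathcal K(\tilde R,z)-\mathcal K_0\}F^\tau+\mathcal K_0(F^\tau-F).\tag{S16}$$

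*Step 1: the normal scores.* The singular values of an $N\times p$ standard Gaussian matrix lie within $\sqrt p+t$ of $\sqrt N$ with probability at least $1-2e^{-t^2/2}$ (Davidson and Szarek, 2001). Combine this with (S15) and Markov's inequality. Outside an event of probability $Cp\omega$ determined by $\mathcal B$ and its scores, both $\hat R$ and $\tilde R$ have spectrum in $[c,C]$, and
$$\|\hat R-\tilde R\|_F\le CN^{-1/2}\|\hat{\mathbf Z}-\mathbf Z\|_F .$$

On such matrices the regression matrix and the Schur complement are Lipschitz in Frobenius norm, with dimension-free constants. By Pinsker's inequality, the squared total variation distance between two Gaussians with such covariances is at most $C$ times the sum of the squared distance between their means and the squared Frobenius distance between their covariances. Since $z$ is independent of $\mathcal B$, (S15) shows that the first term of (S16) has second moment at most $Cp\omega$.

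*Step 2: the correlation matrix.* Write $\mathbf Z_{-S}=\mathbf Z_SB+\mathbf E R_{-S\mid S}^{1/2}$. Put $u=\mathbf Z_S(\mathbf Z_S^\top\mathbf Z_S)^{-1}z_S$. Let $w\sim\mathcal N(0,\zeta_sP/N)$, where $P$ projects onto the orthogonal complement of the columns of $\mathbf Z_S$. With $a=u+w$, the vector $\mathbf Z_{-S}^\top a$ has law $\mathcal K(\tilde R,z)$. Consequently
$$\mathcal K(\tilde R,z)F^\tau=\mathbb E_wG(\mathbf E^\top a),\qquad\mathcal K_0F^\tau=\mathbb E_\xi G(\xi),$$
where $G(\xi)=F^\tau(B^\top z_S+R_{-S\mid S}^{1/2}\xi)$ is bounded by one and independent of $\mathbf E$.

Condition on $(\mathcal A,z,\mathbf Z_S)$. The total variation distance between $\mathcal N(0,|a|^2I)$ and $\mathcal N(0,I)$ is at most $C\sqrt p\,\big||a|^2-1\big|$. This bounds the conditional bias, after averaging over $w$.

Unconditionally, $|u|^2$ is a ratio $\chi_s^2/\chi^2_{N-s+1}$ of independent chi-squared variables. Its mean is $s/(N-s-1)$ and its variance is $O(1/N)$. The choice of $\zeta_s$ gives $|w|^2$ mean $1-s/(N-s)$ and variance $O(1/N)$. Thus $\mathbb E(|a|^2-1)^2\le C/N$, and the mean squared conditional bias is at most $Cp/N$.

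For the conditional variance, take an independent copy $w'$, and put $a'=u+w'$ and
$$\rho=\frac{|u|^2+w\cdot w'}{|a||a'|}.$$
By Mehler's formula, the covariance of $G(\mathbf E^\top a)$ and $G(\mathbf E^\top a')$ is within $\rho^2$ of $\rho\,b(|a|,|a'|)$, for a function $b$ with $|b|\le1$. Averaging over the sign of $w$ removes $w\cdot w'$ from this linear term. The conditional variance is therefore at most
$$3|u|^2\,\mathbb E|w|^{-2}+\frac2{N-s},$$
whose expectation is at most $Cp/N$. The second term of (S16) has second moment at most $Cp/N$.

*Step 3: reduction of the last term to product measures.* Both $R$ and $R_{-S\mid S}$ dominate $\lambda I$. Write a draw from $\mathcal K_0$ as $Y^0+\sqrt\lambda\,\xi$, and each latent row of $\mathcal A$ as $Z_i=Z_i^0+\sqrt\lambda\,\xi_i$, with independent standard Gaussian noise vectors. Let $\mathcal G$ be generated by $z$, $Y^0$ and the $Z_i^0$.

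Put $\gamma_k=\mathcal N(Y_k^0,\lambda)$, and let $\hat\nu_k$ be its image under $\tau_k$. Given $\mathcal G$, the random measures $\hat\nu_k$ are independent. By Jensen's inequality, it suffices to show that
$$\mathbb E\big\{(\otimes_k\hat\nu_k)F-(\otimes_k\gamma_k)F\big\}^2\le Cp\omega.\tag{S17}$$

Write $\mathsf H^2(\nu,\nu')=\int(\sqrt{d\nu}-\sqrt{d\nu'})^2$ for finite measures. Let $\ell_k$ be the density of $\gamma_k$ relative to $\mathcal N(0,1)$. Unconditionally, $Y_k^0\sim\mathcal N(0,1-\lambda)$, independently of $\mathcal A$. By Bayes' rule, $\ell_k(y)$, viewed as a function of $Y_k^0$, is the density of $\mathcal N((1-\lambda)y,\lambda(1-\lambda))$ relative to this law. Gaussian integration gives
$$\mathbb E\ell_k(y)=1,\qquad\mathbb E\big(\sqrt{\ell_k(y)}-\sqrt{\ell_k(y')}\big)^2\le\frac{(y-y')^2}{4\lambda},\qquad\mathbb E\!\int\ell_k^2\phi=\frac1\lambda.\tag{S18}$$

Define $\tilde\nu_k=N^{-1}\sum_i\ell_k(Z_{ik})\delta_{Z_{ik}}$. Each set $\{\tau_k=Z_{ik}\}$ has standard normal probability $1/N$. Apply the reverse triangle inequality in $L^2$ on each such set, followed by (S18) and (S15). This gives
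$$\mathbb E\,\mathsf H^2(\hat\nu_k,\tilde\nu_k)\le\mathbb E\!\int\big(\sqrt{\ell_k}-\sqrt{\ell_k\circ\tau_k}\big)^2\phi\le C\omega.\tag{S19}$$

*Step 4: the conditional bias in (S17).* The measure $\mathbb E[\tilde\nu_k\mid\mathcal G]$ has Lebesgue density $\ell_k\bar\phi_k$, where $\bar\phi_k$ averages the densities of $\mathcal N(Z_{ik}^0,\lambda)$. These $N$ random densities are independent with mean $\phi$. By (S18),
$$\mathbb E\,\mathsf H^2(\mathbb E[\tilde\nu_k\mid\mathcal G],\gamma_k)=\mathbb E\!\int\Big(\sqrt{\bar\phi_k}-\sqrt\phi\Big)^2\le\mathbb E\!\int\frac{(\bar\phi_k-\phi)^2}{\phi}\le\frac1{\lambda N}.$$
Joint convexity of $\mathsf H^2$, (S19) and the triangle inequality now give
$$\mathbb E\,\mathsf H^2(\mathbb E[\hat\nu_k\mid\mathcal G],\gamma_k)\le C\omega .$$
The conditional mean of $\otimes_k\hat\nu_k$ is the product of the conditional means. For probability measures, $\mathsf H^2$ is subadditive over products, and $|\nu F-\nu'F|\le2\mathsf H(\nu,\nu')$. The mean squared conditional bias is thus at most $Cp\omega$.

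*Step 5: the conditional variance in (S17).* Apply the Efron–Stein inequality over columns. Given $\mathcal G$ and the columns other than $k$, the product integral has the form $\hat\nu_kG_k$ for a fixed function with $|G_k|\le1$.

Let $\pi$ denote truncation to $[-1,1]$, and put $\mathsf H=\mathsf H(\hat\nu_k,\tilde\nu_k)$. Cauchy–Schwarz gives
$$|\hat\nu_kG_k-\pi(\tilde\nu_kG_k)|\le\min\{2,\ \mathsf H(2+\mathsf H)\}\le3\mathsf H .$$
Truncation does not increase variance. The sum $\tilde\nu_kG_k$ has conditionally independent terms, so by (S18) its expected conditional variance is at most $1/(\lambda N)$. By (S19), each column contributes at most $C\omega$. This proves (S17), and hence (S14).

*Step 6: risk and coverage.* Condition on the two training blocks and their scores, and let $\Delta_S$ be the conditional mean of $(\hat v_S-v_S)^2$. The $N$ summands of $\check\Psi_j$ are independent, identically distributed and bounded by $8$. The variable $\hat v_S$ depends on the test observation only through $X_S$ and independent randomization. By orthogonality, the summands have mean
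$$\Psi_j+\sum_Sw_S(\Delta_S-\Delta_{S\cup\{j\}}).$$
By (S14), the expected absolute bias is at most $Cp\omega$. This proves the risk bound.

If $p\omega=o(n^{-1/2})$, the bias is $o_P(n^{-1/2})$. By (S14) again, the mean of a summand given the test observation differs from $\Psi_j^{\rm loc}$ by $o_P(1)$ in $L^2$. The variance of a summand is therefore at least $\operatorname{Var}\Psi_j^{\rm loc}(X)-o_P(1)$. The conditional Berry–Esseen theorem and the consistency of the sample variance of bounded variables give the stated coverage. ∎
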